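# The Best Graph for Regression on a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph used in total-variation regression is normally read off from the positions of the observations. It can instead be designed, with extra edges and with dummy vertices that carry no data. This article asks what the best design achieves. We give a planar graph whose estimate has the least variance among all functions that satisfy the multiresolution condition and have the same mean as the data. On this graph, and on another with $O(n\log n)$ edges, the risk at a sequence of $k$ constant pieces is $O(k\log n)$, whatever their lengths. An oracle inequality holds with leading constant one.

We also prove a lower bound for all graphs that smooth pure noise. It determines the best possible order of risk for sequences, for images and for arbitrary neighbouring schemes. In particular, for a single box in a $d$-dimensional image, the best graph has worst-case risk of exact order $n^{1-1/d}\log n$.

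## 1 Introduction

Suppose that we observe
$$y_i=f_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where $n\ge2$, the $\varepsilon_i$ are independent $N(0,\sigma^2)$, and $\sigma$ is known. Kovac and Smith (2009) place the observations at vertices of a graph $(\mathcal V,\mathcal E)$. With unit weight on each observation, their estimate minimises
$$Q(g)=\frac12\sum_{i=1}^n(g_i-y_i)^2+\sum_{(u,v)\in\mathcal E}\lambda_{u,v}|g_u-g_v| .$$
Besides $1,\dots,n$, the set $\mathcal V$ may contain *dummy vertices*, which have weight zero and so appear only in the penalty.

By a *graph* we mean the vertices, edges and smoothing parameters together, all fixed before the data are seen. We write $\hat f=\hat f(y)$ for the minimiser at the observations and
$$\rho(f)=\mathrm E\|\hat f-f\|^2$$
for its risk, which is not divided by $n$. An *interval* is a set of consecutive indices, and $x(S)=\sum_{i\in S}x_i$.

Nothing obliges the graph to describe which observations are neighbours. We therefore ask which graph is best, and answer the question up to constant factors for piecewise constant signals.

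### 1.1 Motivating examples

For a sequence the obvious graph is the path. In their spectroscopy example Kovac and Smith improve on it in two ways. They join every observation to one dummy vertex, which acts as a common baseline. They also use the local squeezing of Davies and Kovac (2001), refitting with smaller parameters until the residuals $r$ satisfy a multiresolution condition. We take this condition in its full form,
$$|r(I)|\le\tau\sqrt{|I|}\quad\text{for every interval }I,\qquad \tau=\sigma\sqrt{\kappa\log n}. \tag{1}$$
Here $\kappa>2$ is fixed. Davies, Kovac and Meise (2009) use $\kappa=3$.

The first device changes the graph, while the second makes it depend on the data. We will see that the first can enforce (1) by itself, provided that every interval has its own baseline.

For an image the obvious graph is the 4-neighbourhood, whose risk can grow like a power of $n$ even when the image is one rectangle. One might hope that a better graph would cure this too. We will see that none does.

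### 1.2 Review of existing methods

Good bounds for the path require the constant pieces to have comparable lengths, and use a smoothing parameter that depends on the signal (Guntuboyina et al. 2020). Without such restrictions, Fan and Guan (2018) show that every global parameter has worst-case risk at least $c\sigma^2\sqrt{kn}/\log^5n$ on $k\ge3$ pieces. They obtain the order $k\log n$ by changing to a nonconvex penalty that counts jumps, with an oracle inequality whose leading constant exceeds one. We keep the penalty and change the graph.

For a signal that jumps across $s$ edges of a grid, Hütter and Rigollet (2016) give bounds of order $s\log^2n$ in two dimensions and $s\log n$ in higher dimensions. Zhang (2026) gives upper and lower bounds for rectangles of bounded aspect ratio. Those lower bounds, like that of Fan and Guan, concern one given graph.

Auxiliary vertices appear in the penalties of Bach (2011), and long edges in nonlocal and fractional total variation (Gilboa and Osher 2008; Bessas 2021). Davies, Kovac and Meise (2009) minimise roughness with (1) as an explicit constraint. We know of no earlier representation of (1) by a graph, or of a risk bound optimised over all graphs.

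Several of our tools are borrowed. The construction in Theorem 1 is dual to a planar realisation of a metric, of the kind studied by Chang and Ophelders (2020). Simultaneous minimisation of convex sums goes back to Fujishige (1980). Pointwise bounds through level sets are used by Chatterjee and Ghoshal (2026) and by Zhang (2026), who also works uniformly over the values outside a piece. Other debts are recorded in the proofs.

## 2 Construction of the Graphs

Theorem 1 identifies the estimate on our first graph. Theorem 2 bounds the risk on that graph and on a sparser one.

### 2.1 Residuals as flows

A *flow* sends at most $\lambda_{u,v}$ along each edge, in one direction or the other. Let $\mathcal K\subset\mathbb R^n$ consist of the vectors of net outflows at the observations, over all flows that balance at every dummy vertex. For $X\subseteq\mathcal V$, let $\mathrm{cut}(X)$ be the sum of the parameters of the edges leaving $X$. This bounds the net outflow from $X$ in absolute value.

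A minimiser of $Q$ exists, since truncation to the range of the data does not increase $Q$. Its subgradient condition provides an *optimal flow* with three properties:

- it balances at the dummy vertices;
- its net outflow at the observations is $\hat r=y-\hat f$;
- on an edge with unequal fitted values, it runs at full capacity from the higher to the lower.

Summing over edges shows that
$$\langle\hat r-r,\psi(\hat f)\rangle\ge0\qquad\text{for all }r\in\mathcal K, \tag{2}$$
where $\psi$ is any nondecreasing function, applied to each coordinate. When $\psi$ is the identity, (2) says that $\hat r$ is the projection of $y$ onto $\mathcal K$. So $\hat f$ is unique and is a 1-Lipschitz function of $y$.

### 2.2 The pyramid

Put $\phi(\ell)=\tau\sqrt\ell$, and write $\phi(I)$ for $\phi(|I|)$. The *pyramid* has a vertex for every interval in $\{1,\dots,n\}$ and one further vertex $*$. The intervals of length one are the observations, and all other vertices are dummies.

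An interval of length $\ell$ has two upward edges, to the intervals obtained by extending it one place to the left and one place to the right. An extension that leaves $\{1,\dots,n\}$ is replaced by $*$. Both edges have parameter
$$\lambda(\ell)=\tfrac12\{\phi(\ell)-\phi(\ell-1)\}.$$
The two edges from the longest interval to $*$ may be merged. Drawing each interval above its midpoint, at a height equal to its length, shows that the graph is planar.

**Theorem 1.** *For the pyramid, $\mathcal K$ is exactly the set of vectors that satisfy (1) and sum to zero. Consequently, among all $g$ that have the same mean as $y$ and whose residuals $y-g$ satisfy (1), the estimate $\hat f$ minimises $\sum_i\Phi(g_i)$ for every convex $\Phi:\mathbb R\to\mathbb R$. It is the unique such vector of least variance.*

Appendix A.1 has the proof. Thus a single minimisation of $Q$, with parameters given by a formula, enforces the multiresolution condition.

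### 2.3 The lag graph

The pyramid has about $n^2$ edges. If (1) is not required exactly, then $O(n\log n)$ edges and no dummies are enough. The *lag graph* joins $i$ to $i+h$ for $h=1,2,4,8,\dots$, with parameter $\lambda_h=2\tau/\sqrt h$. Its penalty is
$$2\tau\sum_{h=1,2,4,\dots}h^{-1/2}\sum_{i=1}^{n-h}|g_{i+h}-g_i| .$$

### 2.4 Risk

Let $k(g)$ be the number of maximal intervals on which $g$ is constant.

**Theorem 2.** *There is a constant $C$, depending only on $\kappa$, such that on both the pyramid and the lag graph, for every $f\in\mathbb R^n$,*
$$\rho(f)\le\min_{g\in\mathbb R^n}\left\{\|g-f\|^2+C\sigma^2k(g)\log n\right\}.$$

The proof, in Appendix A.4, rests on a bound for one piece that holds whatever the data are outside it. Fix an interval $P$ of length $m$. For $i\in P$, let $\delta_i$ be the distance from $i$ to the nearest integer outside $P$. Let $Z_u$ and $Z'_u$ be the sums of the first $u$ and the last $u$ values of $\varepsilon$ in $P$, and put
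$$N_i=\max_{u\le m}\frac{|Z_u|}{\max(u,\delta_i)}+\max_{u\le m}\frac{|Z'_u|}{\max(u,\delta_i)} .$$

**Lemma 1.** *Let $0<\alpha<1$, and let $y$ and $\varepsilon$ be any vectors with $y\le\varepsilon$ on $P$ and*
$$|\varepsilon(I)|\le(1-\alpha)\phi(I)\quad\text{for all intervals }I\subseteq P. \tag{3}$$
*For the pyramid, suppose also that*
$$\max(|Z_u|,|Z'_u|)\le\alpha\phi(u)/25\quad\text{for all }u\le m. \tag{4}$$
*Then on either graph $\hat f_i(y)\le60(\tau/\sqrt m+N_i)$ for all $i\in P$.*

The two graphs are treated in Appendices A.2 and A.3. The first term spreads the effect of the penalty evenly over the piece, and its squares sum to $\tau^2$. The second is larger near the ends, but its typical size $\sigma/\sqrt{\delta_i}$ contains no factor $\tau$. This is why a piece costs one logarithm rather than two.

The lemma also gives local adaptivity. Under (3) we have $N_i\le2\tau/\sqrt{\delta_i}$. Apply the lemma to $y-\max_Pf$ and to $\min_Pf-y$. On the lag graph, with probability tending to one, this gives
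$$|\hat f_i-f_i|\le\max_{j\in P}|f_j-f_i|+180\,\tau/\sqrt{\delta_i}$$
simultaneously for all $P$ and all $i\in P$.

We have not optimised the constants, and the value of $C$ obtained for the pyramid is very large. We make no claim about the number of local extremes of either estimate.

## 3 A Lower Bound for All Graphs

A graph with no edges has risk $n\sigma^2$ at every signal. We set aside graphs that hardly smooth by requiring, for some fixed $0<\gamma<1$, that
$$\rho(0)\le\sigma^2n^{1-\gamma}. \tag{5}$$
By Theorem 2, both of our graphs satisfy this for large $n$.

**Theorem 3.** *Let $n\ge n_0(\gamma)$, and take any graph, with any number of dummy vertices, that satisfies (5). Let $S$ be a random set of $s$ observations. Suppose that, for some $\beta>0$, at least $n/2$ observations $i$ satisfy*
$$\mathrm P(i\in S,\ j\notin S)\ge\beta s/n\qquad\text{for all }j\ne i.$$
*Then some possible value of $S$ has*
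$$\sup_{b>0}\rho(b\mathbf 1_S)\ge\frac{\gamma\beta^2}{32}\,\sigma^2s\log n .$$

Appendix A.5 has the proof. To remove noise, most observations must be able to send a flow of order $\sigma\sqrt{\log n}$ to the others. A theorem of Lovász and Cherkassky shows that these flows can all be routed at once. A set that separates many of their endpoints therefore has a large cut, and a large cut produces bias.

## 4 Examples

In this section $n$ is large, and constants may depend on $\kappa$, $\gamma$ and the dimension.

### 4.1 Sequences

Let $3\le k\le n$, and choose $S$ uniformly among sets of size $s=\lfloor(k-1)/2\rfloor$. Then $\mathbf 1_S$ has at most $k$ pieces, and Theorem 3 applies with $\beta=1/2$. So among graphs satisfying (5), the least worst-case risk on $k$ pieces has exact order
$$\sigma^2k\log n .$$
The pyramid and the lag graph attain it for all $k$ at once.

Over all estimators the minimax order is $\sigma^2k\log(en/k)$ (Gao, Han and Zhang 2020). Our graphs attain this whenever $3\le k\le n^{1-\gamma}$. No graph attains it for every $k$, since doing so at $k=3$ implies (5), which costs a factor $\log n$ at $k=n$.

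### 4.2 Image analysis

Let the observations lie on $\{1,\dots,\eta\}^d$, so that $n=\eta^d$. Consider linear combinations of the indicators of $k\le\eta/2$ boxes with sides parallel to the axes. Read row by row, such an image is a sequence with at most $2k\eta^{d-1}+1$ pieces, and Theorem 2 applies.

For the lower bound, choose an axis at random, and let $S$ be the union of $k$ distinct random slices perpendicular to it. Any two pixels differ in some coordinate, so we may take $s=k\eta^{d-1}$ and $\beta=1/(2d)$. Among graphs satisfying (5), the least worst-case risk therefore has exact order $\sigma^2kn^{1-1/d}\log n$.

For one box, (5) can be dropped. A graph that violates it with $\gamma=1/(2d)$ already has larger risk at the zero image. Hence
$$\inf_{\text{all graphs}}\ \sup_{\text{boxes }B,\ b\in\mathbb R}\rho(b\mathbf 1_B)\asymp\sigma^2n^{1-1/d}\log n .$$
By contrast, least squares over the at most $n^2$ boxes has risk $O(\sigma^2\log n)$. In one dimension, changing the graph removes the polynomial loss. In two or more dimensions no graph can remove it. The difficult boxes are thin, so this is consistent with the faster rate of Zhang (2026) for bounded aspect ratios.

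### 4.3 Irregularly-spaced data

Suppose that neighbours are specified by a connected graph $G$ on the observations, such as a Delaunay triangulation. Let $\omega_e$ be the effective resistance of an edge $e$, which is the probability that $e$ lies in a uniformly random spanning tree. Following Fan and Guan (2018), measure the complexity of $g$ by the sum $\omega(g)$ of $\omega_e$ over the edges across which $g$ jumps.

Choose probabilities $p_T$ on spanning trees under which each edge has probability $\omega_e$. By Carathéodory's theorem, one more tree than $G$ has edges is enough. Order the vertices of each tree by depth-first search, build the lag graph on that order, and multiply its parameters by $p_T$. Superpose these graphs, adding the parameters of coincident edges. Appendix A.6 shows that the resulting graph satisfies
$$\rho(f)\le\min_g\left\{\|g-f\|^2+C\sigma^2(1+2\omega(g))\log n\right\}. \tag{6}$$

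This order is again the best possible. The resistances sum to $n-1$, so at least $n/2$ vertices have incident resistances summing to at most 4. For $4\le K\le n$, choose $\lfloor K/4\rfloor$ of these vertices at random to form $S$. Then $\omega(\mathbf 1_S)\le K$, and we may take $\beta=1/2$. Thus for every $G$, among graphs satisfying (5), the least worst-case risk over $\{f:\omega(f)\le K\}$ has exact order $\sigma^2K\log n$.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

For an interval $I$, let $\Omega(I)$ be the set of vertices that are subintervals of $I$. For each $\ell\le|I|$, exactly two edges of parameter $\lambda(\ell)$ leave it. Therefore
$$\mathrm{cut}(\Omega(I))=\phi(I). \tag{A.1}$$
So every $r\in\mathcal K$ satisfies (1), and it clearly sums to zero.

Conversely, let $r$ satisfy (1). We construct a flow with net outflow $r$ at the observations that balances at every dummy except possibly $*$. If $r$ sums to zero, the flow balances at $*$ as well.

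Put $R(t)=r_1+\dots+r_t$, so that $|R(t)-R(s)|\le\phi(|t-s|)$. Form an auxiliary lattice on the integer pairs $(s,t)$ with $0\le s\le t\le n$. When $s<t$, link $(s,t)$ to $(s+1,t)$ and to $(s,t-1)$, giving both links length $\lambda(t-s)$.

Each step changes the sum and the difference of the coordinates by one. A walk from $(s,s)$ to $(t,t)$ therefore has at least $2|t-s|$ steps. Since $\lambda$ is decreasing, the $j$th step from either end has length at least $\lambda(j)$. So the walk has length at least $\phi(|t-s|)$. It follows that
$$H(x)=\min_u\{R(u)+\mathrm{dist}(x,(u,u))\}$$
satisfies $H(u,u)=R(u)$, and changes along each link by at most the length of that link.

From the vertex $\{s+1,\dots,t\}$, send $H(s,t)-H(s,t-1)$ to its left extension and $H(s+1,t)-H(s,t)$ to its right extension. Both amounts are within capacity, and their sum is
$$H(s+1,t)-H(s,t-1).$$
When $t-s=1$ this equals $r_t$. When $t-s\ge2$, the vertex receives from below
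$$\{H(s+1,t)-H(s+1,t-1)\}+\{H(s+1,t-1)-H(s,t-1)\},$$
which is the same amount. This identifies $\mathcal K$.

Finally, let $\psi$ be the right derivative of $\Phi$, and let $g=y-r$ with $r\in\mathcal K$. By convexity and (2),
$$\sum_i\Phi(g_i)-\sum_i\Phi(\hat f_i)\ge\langle\psi(\hat f),\hat r-r\rangle\ge0 .$$
Strict convexity gives uniqueness when $\Phi(x)=x^2$. ∎

### A.2 Proof of Lemma 1 for the pyramid

Fix $i\in P$ and $\theta>10(\tau/\sqrt m+N_i)$. We show that $\hat f_i\le\theta$. For an interval $J\subseteq P$ put
$$e(J)=\phi(J)+\varepsilon(J)-\theta|J| .$$
Among all families of disjoint subintervals of $P$, including the empty family, let $\mathcal J$ minimise $\sum_{J\in\mathcal J}e(J)$.

**Step 1: $\hat f\le\theta$ on every $A\in\mathcal J$.** Suppose that $B=\{j\in A:\hat f_j>\theta\}$ is nonempty, and put $T=A\setminus B$. Take a minimiser of $Q$ on the whole pyramid. Let $X$ be the set of vertices where it is at most $\theta$, and let $\Omega=\Omega(A)$.

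The optimal flow has net outflow $-\mathrm{cut}(X)$ from $X$, and at least $-\mathrm{cut}(X\cup\Omega)$ from $X\cup\Omega$. By submodularity of cuts and (A.1),
$$\hat r(B)\ge\mathrm{cut}(X)-\mathrm{cut}(X\cup\Omega)\ge\mathrm{cut}(X\cap\Omega)-\phi(A).$$
The set $X\cap\Omega$ omits $*$, and its observations are those in $T$. The flows of Appendix A.1 therefore show that its cut is at least
$$F_0(T)=\max\{r(T):r\text{ satisfies (1)}\}.$$
Since $\theta|B|<\hat f(B)\le\varepsilon(B)-\hat r(B)$, we obtain
$$F_0(T)+\varepsilon(T)-\theta|T|<e(A). \tag{A.2}$$

Write the maximal intervals of $T$ as $\{s_j+1,\dots,t_j\}$. Then $F_0(T)$ is the maximum of $\sum_j\{R(t_j)-R(s_j)\}$ over functions $R$ that are 1-Lipschitz for the metric $\phi(|s-t|)$. By Kantorovich–Rubinstein duality, this equals the least total cost, in that metric, of pairing the points $s_j$ with the points $t_j$.

As is usual for concave costs (McCann 1999), an optimal pairing has no crossings. To see this, suppose that $x_1<x_2<x_3<x_4$, with $x_1$ paired to $x_3$ and $x_2$ to $x_4$. If $x_1$ and $x_2$ are endpoints of opposite types, then the pairs $(x_1,x_2)$ and $(x_3,x_4)$ are cheaper. Otherwise the pairs $(x_1,x_4)$ and $(x_2,x_3)$ are cheaper, by strict concavity.

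The pairs thus span intervals $K\subseteq A$ that have distinct endpoints and are nested or disjoint. With suitable signs,
$$\mathbf 1_T=\sum_K\pm\mathbf 1_K,\qquad F_0(T)+\varepsilon(T)=\sum_K\{\phi(K)\pm\varepsilon(K)\}.$$
The maximal intervals $K$ are disjoint and cover $T$. Each has a plus sign, because its first point lies in no other $K$. By (3), every term in the last sum is nonnegative. Since $\theta>0$, the left side of (A.2) is at least the sum of $e(K)$ over maximal $K$. Replacing $A$ by these intervals would improve $\mathcal J$, which is a contradiction.

**Step 2: $\mathcal J$ covers $i$.** Suppose not, and rescale so that $\tau=1$. List the members of $\mathcal J$ as $J_1,J_2,\dots$, with $J_1$ the longest. Take $J_1=\emptyset$ if there are none. Put
$$h=m-|J_1|\ge\delta_i,\qquad q=\sum_{l\ge2}|J_l|\le h,\qquad W=\sum_{l\ge2}\{\sqrt{|J_l|}+\varepsilon(J_l)\}\ge0 .$$
Compare $\mathcal J$ with the family $\{P\}$, using $\sqrt m-\sqrt{m-h}\le h/\sqrt m$. This gives
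$$\theta(h-q)+W\le h/\sqrt m+\varepsilon(P\setminus J_1). \tag{A.3}$$
The set $P\setminus J_1$ consists of an initial and a final part of $P$, of total length $h\ge\delta_i$. Hence $\varepsilon(P\setminus J_1)\le hN_i$. By the choice of $\theta$, (A.3) forces $q>0.9h$. Applying (4) to the same two parts gives
$$W\le h/\sqrt m+\alpha\sqrt{2h}/25 . \tag{A.4}$$

If $h\le\alpha^2m/4$, then the right side of (A.4) is less than $0.56\,\alpha\sqrt h$. But (3) gives $W\ge\alpha\sqrt q>0.94\,\alpha\sqrt h$, a contradiction.

If $h>\alpha^2m/4$, then the right side of (A.4) is at most
$$(1+2\sqrt2/25)\,h/\sqrt m<1.12\,h/\sqrt m .$$
Consider a term of $W$, belonging to an interval $J_l$ of length $\ell$. We have $\ell\le m/2$, because $J_1$ is at least as long. There are two cases.

- If $\ell\le\alpha^2m/2$, then by (3) the term is at least $\alpha\sqrt\ell\ge\sqrt2\,\ell/\sqrt m$.
- Otherwise, write $J_l$ as the difference of two initial parts of $P$. By (4), $|\varepsilon(J_l)|\le2\alpha\sqrt m/25\le(2\sqrt2/25)\sqrt\ell$. The term is then at least $(1-2\sqrt2/25)\sqrt2\,\ell/\sqrt m$.

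In both cases the term exceeds $1.25\,\ell/\sqrt m$. So $W>1.25\,q/\sqrt m>1.12\,h/\sqrt m$, again a contradiction. ∎

### A.3 Proof of Lemma 1 for the lag graph

The parameters at any vertex sum to less than $14\tau$, which settles the case $m=1$. For $m\ge2$ we compare the optimal flow with one that we construct.

**Comparison.** Suppose that a flow runs into a set $A$ at full capacity on every edge that enters $A$. Suppose also that its net inflows $\iota_x$ satisfy $y_x+\iota_x\le c$ on $A$. Then $\hat f\le c$ on $A$.

To prove this, let $B=\{x\in A:\hat f_x>c\}$. On edges to $A\setminus B$, the optimal flow leaves $B$ at full capacity. On edges to the complement of $A$, the given flow enters $B$ at full capacity. So the optimal net inflow to $B$ is at most $\iota(B)$. Hence $\hat f(B)\le c|B|$, and $B$ is empty.

**Choice of $A$.** Split $P$ into left and right halves $P_1$ and $P_2$, each with at least $m/3$ points. Let $v$ be the least squares fit to $\varepsilon$ that is nonincreasing on $P_1$ and nondecreasing on $P_2$.

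We use two standard properties of monotone regression. On each constant block within a half, $v$ is the mean of $\varepsilon$. The partial sums of $v-\varepsilon$, taken from the outer end of a half, are nonnegative and vanish at the ends of blocks.

The value $v_i$ is at most the mean of $\varepsilon$ from the outer end of its half through the block containing $i$. Therefore $v_i\le N_i$. Put
$$\theta=N_i+4\tau/\sqrt m,\qquad A=\{x\in P:v_x\le\theta\},\qquad A_j=A\cap P_j .$$
The interval $K=P_j\setminus A$ is a union of blocks, so $\theta|K|\le\varepsilon(K)\le\tau\sqrt{|K|}$ and $|K|\le m/16$. Thus $A$ is an interval containing $i$, and each $A_j$ has at least $\mu=m/4$ points.

**A flow that spreads the boundary inflow.** We calculate as if the graph continued beyond 1 and $n$. The missing edges would only carry flow into $A$, so removing them preserves our upper bounds on inflow.

Let $p(x)$ equal 1 to the left of $A$, fall linearly to 0 at the last point of $A_1$, and remain 0 afterwards. Let $q(x)$ equal 0 up to the first point of $A_2$, rise linearly to 1 at the first point to the right of $A$, and remain 1 afterwards. Both slopes are at most $1/\mu$ in size.

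For $h\le\mu$, send $\lambda_h\{p(x)-q(x+h)\}$ from $x$ to $x+h$. This fills every edge entering $A$, and gives net inflow at most $2\lambda_hh/\mu$ at each point of $A$. For $h>\mu$, fill the edges entering $A$ and use no others. The total net inflow at a point of $A$ is at most
$$4\tau\Big(\sum_{h\le\mu}\frac{\sqrt h}{\mu}+\sum_{h>\mu}\frac1{\sqrt h}\Big)\le\frac{28\tau}{\sqrt\mu}=\frac{56\tau}{\sqrt m},$$
where the sums run over powers of two. This flow runs rightwards inside $A_1$ and leftwards inside $A_2$.

**A flow that absorbs the noise.** For integers $t$ put
$$V(t)=\sum_{x\in A_1,\ x\le t}(v_x-\varepsilon_x)\ge0 .$$
We have $|V(t)-V(s)|\le2\tau\sqrt{|t-s|}$. Within one block this follows from (3), applied to the subinterval and to the block. Otherwise $V$ vanishes between $s$ and $t$, and both values lie in $[0,2\tau\sqrt{|t-s|}]$.

Let $V_h(x)=\min\{V(x),\dots,V(x+h-1)\}$. From $x+h$ to $x$, send
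$$w_h(x)=\frac1h\Big\{V_h(x)-\tfrac12V_{2h}(x)-\tfrac12V_{2h}(x-h)\Big\}.$$
Each longer window contains the shorter one and lies within distance $h$ of it. So $0\le w_h(x)\le2\tau/\sqrt h=\lambda_h$. Also $w_h(x)=0$ unless both ends of the edge are in $A_1$.

The total flow passing leftwards between $t+1$ and $t$ is
$$\sum_h\Big\{\frac1h\sum_{x=t-h+1}^{t}V_h(x)-\frac1{2h}\sum_{x=t-2h+1}^{t}V_{2h}(x)\Big\}=V(t),$$
because the sum telescopes and $V_h=0$ for large $h$. Hence the net inflow at $x\in A_1$ is $V(x)-V(x-1)=v_x-\varepsilon_x$. Use the mirror image of this construction on $A_2$.

On every edge used by both flows they run in opposite directions, so their sum is within capacity. For this sum, at every $x\in A$,
$$y_x+\iota_x\le v_x+56\tau/\sqrt m\le N_i+60\tau/\sqrt m .$$
The comparison completes the proof. ∎

### A.4 Proof of Theorem 2

**Reduction to a face of $\mathcal K$.** This step holds on any graph and follows Oymak and Hassibi (2016) and Bellec (2018). Let $\mathcal F(g)$ be the set of maximisers of $\langle r,g\rangle$ over $\mathcal K$, and let $D(g)$ be the distance from $\varepsilon$ to $\mathcal F(g)$. We claim that
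$$\|\hat f-f\|^2\le\|g-f\|^2+D(g)^2, \tag{A.5}$$
$$D(g)\le\liminf_{b\to\infty}\|\hat f(bg+\varepsilon)-bg\| . \tag{A.6}$$

For $r\in\mathcal F(g)$, adding $\langle r-\hat r,g\rangle\ge0$ to (2) gives $\langle\hat r-r,\hat f-g\rangle\ge0$. Since $\hat r=f+\varepsilon-\hat f$, it follows that
$$\|\hat f-f\|^2+\|\hat f-g\|^2-\|g-f\|^2\le2\langle\varepsilon-r,\hat f-g\rangle\le\|\varepsilon-r\|^2+\|\hat f-g\|^2 .$$
This proves (A.5).

Next let $r_b$ be the residual for the data $bg+\varepsilon$. The error in (A.6) is $\varepsilon-r_b$. By (2), $r_b$ maximises $\langle r,g+(\varepsilon-r_b)/b\rangle$ over the compact set $\mathcal K$. So every limit point of $r_b$ lies in $\mathcal F(g)$, which proves (A.6).

**Reduction to one piece.** For an interval $P$ put
$$U_P(\varepsilon)=\sup\Big\{\Big(\sum_{i\in P}\hat f_i(y)_+^2\Big)^{1/2}:y=\varepsilon\text{ on }P\Big\}.$$
This is a supremum of 1-Lipschitz functions of $\varepsilon$. On both graphs each residual is at most $14\tau$ in size, so $U_P\le\|\varepsilon\|+14\tau\sqrt n$. Thus $U_P$ is finite and 1-Lipschitz.

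The estimate commutes with adding a constant and with changing sign. So (A.6) gives
$$D(g)^2\le\sum_P\{U_P(\varepsilon)^2+U_P(-\varepsilon)^2\},$$
where $P$ runs over the pieces of $g$. It remains to show that $\mathrm EU_P^2=O(\sigma^2\log n)$, uniformly in $P$. The crude bound on $U_P$ covers bounded $n$, so we may take $n$ large.

**Probability estimates.** Choose $\alpha\in(0,1)$ with $(1-\alpha)^2\kappa>2$. The maximum of $|\varepsilon(I)|/\sqrt{2\sigma^2|I|\log n}$ over all intervals tends to one in probability (Dümbgen and Spokoiny 2001; see Davies, Kovac and Meise 2009, Section 2.2). So (3) holds with probability tending to one.

Apply the Gaussian maximal inequality separately on each range $2^{j-1}<u\le2^j$. It shows that (4) fails with probability at most
$$4(2+\log_2n)\exp(-\alpha^2\kappa\log n/2500),$$
which tends to zero.

Doob's inequality, for the martingale $Z_u$ and the reverse martingale $Z_u/u$, gives
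$$\mathrm E\max_{u\le\delta}\frac{Z_u^2}{\delta^2}\le\frac{4\sigma^2}{\delta},\qquad \mathrm E\max_{u\ge\delta}\frac{Z_u^2}{u^2}\le\frac{4\sigma^2}{\delta}.$$
Hence $\mathrm EN_i^2\le32\sigma^2/\delta_i$ and $\mathrm E\sum_{i\in P}N_i^2\le64\sigma^2\log(em)$. By Markov's inequality and Lemma 1, for large $n$ we have, with probability at least one half,
$$U_P\le a:=60\{\tau+\sigma\sqrt{384\log(em)}\}.$$

As in Bellec, Lecué and Tsybakov (2018), we now use Gaussian concentration about the median. It gives $\mathrm P(U_P>a+\sigma x)\le e^{-x^2/2}$, so $\mathrm EU_P^2\le2a^2+4\sigma^2$. Therefore
$$\mathrm ED(g)^2\le C\sigma^2k(g)\log n, \tag{A.7}$$
and (A.5) finishes the proof. ∎

### A.5 Proof of Theorem 3

For a set $S$ of observations, the max-flow min-cut theorem gives
$$F(S):=\max_{r\in\mathcal K}r(S)=\min\{\mathrm{cut}(X):X\cap\{1,\dots,n\}=S\}.$$
Write $F_i=F(\{i\})$. Every $r\in\mathcal F(\mathbf 1_S)$ has $r(S)=F(S)$. So by (A.6), Fatou's lemma and the Cauchy–Schwarz inequality, each fixed $S$ of size $s$ satisfies
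$$\sup_{b>0}\rho(b\mathbf 1_S)\ge\mathrm ED(\mathbf 1_S)^2\ge\frac{\mathrm E\{F(S)-\varepsilon(S)\}^2}{s}\ge\frac{F(S)^2}{s}. \tag{A.8}$$

At the zero signal, $|\hat f_i|\ge(|\varepsilon_i|-F_i)_+$. Put $t=\sqrt{(\gamma/2)\log n}$. For a standard normal $Z$,
$$\mathrm E(|Z|-t)_+^2\ge\mathrm P(t+1\le|Z|\le t+2)\ge\sqrt{2/\pi}\,e^{-t^2-4}\ge n^{-\gamma/2}/70 .$$
By (5), at most $70n^{1-\gamma/2}$ observations have $F_i\le\sigma t$. This is at most $n/4$ when $n\ge n_0(\gamma)$. So at least $n/4$ observations have $F_i>\sigma t$ and also satisfy the separation hypothesis.

We use the following theorem of Lovász (1976) and Cherkassky (1977). In an undirected network with designated terminals, there is a weighted family of paths between distinct terminals that respects the edge capacities and has total weight $\frac12\sum_iF_i$. Here $F_i$ is the minimum cut separating terminal $i$ from the other terminals. The version for real capacities follows from the integer version by scaling and continuity.

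Take the observations as terminals, and let $a_{ij}=a_{ji}$ be the total weight of paths between $i$ and $j$. Every path ending at $i$ crosses the cut that defines $F_i$, so $\sum_{j\ne i}a_{ij}\le F_i$. The total weight forces equality for every $i$. In the same way,
$$F(S)\ge\sum_{i\in S,\ j\notin S}a_{ij}.$$
Averaging over the random set gives
$$\mathrm EF(S)\ge\sum_iF_i\min_{j\ne i}\mathrm P(i\in S,\ j\notin S)\ge\frac n4\cdot\sigma t\cdot\frac{\beta s}{n}.$$
Some possible value of $S$ therefore has $F(S)\ge\beta s\sigma t/4$. Substituting this in (A.8) proves the theorem. ∎

### A.6 Proof of (6)

For the superposed graph, $\mathcal K=\sum_Tp_T\mathcal K_T$, where $\mathcal K_T$ belongs to the lag graph built from $T$. Hence $\mathcal F(g)=\sum_Tp_T\mathcal F_T(g)$, and convexity gives
$$D(g)^2\le\sum_Tp_TD_T(g)^2 .$$
In the depth-first order of $T$, the vector $g$ has at most twice as many jumps as it has on the edges of $T$ (Madrid Padilla et al. 2018, Lemma 1). Its average number of pieces is therefore at most $1+2\omega(g)$. Now apply (A.7) to each tree, and then (A.5). ∎
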